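# A Short Proof of Correct Selection among Database Designs with Bounded Query Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

König and Nabar compare physical database designs on a sample of the workload and bound the probability of a wrong choice by a normal tail. Their justification combines the Central Limit Theorem (CLT), an approximation scheme for a worst-case variance, and a test on the worst-case skew. We show that none of these is needed when each query has a known cost interval valid in all configurations. If queries are drawn in proportion to their interval widths and each observation is reduced to one bit, the normal tail bound holds at every fixed sample size, by three elementary steps. It matches the original bound computed from the same intervals, up to one extra draw and the finite population correction. We also derive the original error bound for the worst-case variance of nonnegative costs from a single identity, with the same running time. This covers the original estimators, correction included, in the original normal model with fixed sample sizes.

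## 1 Introduction

A physical design tool has to decide which of several configurations runs a workload most cheaply. Asking the optimizer about every query in every configuration is expensive, so König and Nabar [12] decide from a sample. Their paper has no numbered theorem. We take its main result to be the following guarantee (A), together with the supporting result (B), which is the part it proves in detail.

**(A) Selection.** Given an interval for each query cost, sampling finds a configuration within $\delta$ of the best with probability above a target $\alpha$. Each competitor contributes at most $\Phi(-\delta/\sqrt V)$ to the probability of error. Here $\Phi$ is the standard normal distribution function, and $V$ is a worst-case variance of the estimated cost difference.

**(B) Variance.** The largest variance consistent with the intervals can be approximated in pseudo-polynomial time, within an explicit additive error $\theta$.

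The route to (A) in [12] meets two obstacles. The worst-case variance is NP-hard to compute, which is why (B) is needed. The estimators are also not normal, so a second approximation scheme, whose description is omitted, bounds the skew for use in a version of Cochran's rule. Even then normality remains an approximation.

### 1.1 Our Contributions

Both obstacles disappear if each draw is arranged to be a coin toss whose bias encodes the cost of the whole workload.

- We prove (A) for such a sampler, for any number of configurations and any skew, assuming the intervals are common to all configurations. The proof uses no limit theorem, variance maximization, skew bound or concentration inequality (Section 4).
- We show that no stratification gives a smaller worst-case variance from these intervals, apart from the finite population correction (Section 5).
- We prove (B) in full, for nonnegative costs, from one identity. This gives (A) for the estimators of [12] in its normal model, with the correction and with intervals that may depend on the configuration (Section 6).

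Sample sizes are fixed before sampling throughout. We do not prove (A) for the original estimators outside the normal model, or for the rule that stops on sample variances. Both versions are false (Section 6.1).

Section 2 discusses earlier work and Section 3 states the problem. Sections 3 and 4.1 contain the whole direct proof.

## 2 Related Work

Racing algorithms [13, 6] obtain rigorous selection guarantees from inequalities of Hoeffding or Bernstein–Serfling type [2]. They can stop adaptively, but they do not give the normal tail in (A). Hoeffding's inequality gives $e^{-z^2/2}$ in place of $\Phi(-z)$, which requires about 2.8 times as many samples for two configurations at $\alpha=0.9$. The sharper racing rule of [6] again assumes normality.

The ingredients of Section 4 are classical. Sampling proportional to size goes back to Hansen and Hurwitz [11], and Schlag [14] reduces bounded outcomes to random bits in treatment choice. Sobel and Huyett [15] studied selection among coins, and Eaton and Gleser [9] studied its least favorable case. Our reduction to a majority vote is a comparison of experiments in the sense of Blackwell [3]. Normal bounds on binomial tails appear in [16, 17], and the link between binomial tails and uniform order statistics is standard. We claim no priority for these facts about coins. Our contribution is their assembly into a short, self-contained proof of (A).

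Aronow and Lopatto [1] study minimax sampling when each value lies in a known interval. Our Section 5 is a close relative of their lower bound for unbiased estimators.

Maximizing variance over intervals is NP-hard [10]. Later work includes a pseudo-polynomial method [4], an exact method that is fast on random inputs [5], and a polynomial-time upper bound [8]. Section 6 keeps the table of [12], but changes the quantity maximized and the error analysis.

## 3 Problem Statement

### 3.1 Notation

The workload $\mathcal{WL}$ has $N$ queries, and the configurations are $C_1,\dots,C_k$, with $k\ge2$. One optimizer call returns $Cost(q,C_i)$. Write $c_i=\sum_q Cost(q,C_i)$, fix a cheapest configuration $C_b$, and put $\mu_i=c_i-c_b$.

In Sections 4 and 5 we are given bounds
$$low_q\le Cost(q,C_i)\le high_q\qquad\text{for all } q \text{ and } i. \tag{1}$$
The bounds for SELECT queries in [12] have this form. Bounds that depend on the configuration can be widened to it. Let $w_q=high_q-low_q$ and $W=\sum_q w_q$. We assume $W>0$, since otherwise all costs are known.

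### 3.2 The Configuration Selection Problem

**Problem Formulation:** *Given $0<\alpha<1$ and $\delta\ge0$, call $C_i$ correct if $c_i<c_j+\delta$ for all $j\ne i$. Using few optimizer calls, make the probability $Pr(CS)$ of selecting a correct configuration exceed $\alpha$.*

If $\delta=0$, we assume that the cheapest configuration is unique, as otherwise none is correct. The incorrect indices then form the set $B=\{i\ne b:\mu_i\ge\delta\}$. Any procedure that ranks the configurations and selects the first satisfies
$$Pr(CS)\ \ge\ 1-\sum_{i\in B}Pr(C_i\text{ is ranked before }C_b). \tag{2}$$

## 4 Sampling Techniques

To *draw a bit* for $C_i$, choose a query $q$ with probability $w_q/W$, and then a threshold uniformly from $[low_q,high_q]$. The bit is 1 if $Cost(q,C_i)$ exceeds the threshold. This takes one optimizer call, and the bit is 1 with probability
$$p_i=\frac{c_i-\sum_q low_q}{W}.$$
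The law of the bit thus depends only on the total cost, however that cost is spread over the queries. We rank the configurations by increasing number of ones, breaking ties uniformly at random.

### 4.1 Independent Sampling

**Theorem 1 [Correct Selection]:** *Assume (1) and fix $n\ge1$. If $n+1$ bits are drawn for each configuration, all independently, then*
$$Pr(CS)\ \ge\ 1-\sum_{i\in B}\Phi\Big(-\frac{\mu_i}{\sqrt V}\Big)\ \ge\ 1-(k-1)\,\Phi\Big(-\frac{\delta}{\sqrt V}\Big),\qquad V=\frac{W^2}{2n}.$$

**Proof.** Fix $i\in B$ and let $x=p_i-p_b=\mu_i/W$. Let $D_t$ be the $t$-th bit of $C_i$ minus the $t$-th bit of $C_b$. It equals $1$ with probability $u=p_i(1-p_b)$ and $-1$ with probability $v=p_b(1-p_i)$. By subtraction and by the AM–GM inequality,
$$u-v=x\ge0,\qquad u\le(1+x)^2/4. \tag{3}$$
By (2), it suffices to show that
$$e:=Pr\Big(\sum_t D_t<0\Big)+\tfrac12Pr\Big(\sum_t D_t=0\Big)\ \le\ \Phi(-x\sqrt{2n}).$$

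*Step 1: no symmetric rule errs less than counting.* Let $P(d)$ be the probability that $D=(D_1,\dots,D_{n+1})$ equals $d$. Negating $d$ exchanges the exponents of $u$ and $v$ in $P(d)$. Since $u\ge v$, we have $P(d)\le P(-d)$ whenever $\sum_t d_t\le0$. Hence, for any $g\ge0$ with $g(d)+g(-d)=1$,
$$e=\tfrac12\sum_d\min\{P(d),P(-d)\}\le\tfrac12\sum_d\big(g(d)P(d)+g(-d)P(-d)\big)=E\,g(D).$$

*Step 2: a majority vote is such a rule.* Two independent $\pm1$ signs of mean $x$ equal $(+,+)$ with probability $(1+x)^2/4$ and $(-,-)$ with probability $(1-x)^2/4$. Remove mass $u$ from the first outcome and mass $v$ from the second. By (3), the two remainders are equal and nonnegative. What is left of the law of the pair is therefore a measure $R$ that is invariant under negation and has total mass $Pr(D_t=0)$.

Replace each $D_t=1$ by $(+,+)$ and each $D_t=-1$ by $(-,-)$. Replace each $D_t=0$ by an independent pair drawn in proportion to $R$ (uniformly, if $R=0$). This produces $2n+2$ independent signs of mean $x$.

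Let $g(d)$ be the probability that, on input $d$, the first $2n+1$ signs have a negative sum. The replacement respects negation and $2n+1$ is odd, so $g(d)+g(-d)=1$. By Step 1,
$$e\le Pr(\text{most of } 2n+1 \text{ independent signs of mean } x \text{ are negative}).$$

*Step 3: the majority has a normal tail.* Realize these signs as the signs of $x-Y_t$, with the $Y_t$ independent and uniform on $[-1,1]$. Most are negative exactly when the median $M$ of the $Y_t$ exceeds $x$. The median has $n$ points on each side, so its density on $[-1,1]$ is proportional to $(1+y)^n(1-y)^n$.

Let $Z$ be normal with mean 0 and variance $1/(2n)$. The density of $M$ divided by that of $Z$ is proportional to
$$\big((1-y^2)e^{y^2}\big)^n$$
on $[0,1]$, and is zero beyond. This ratio is nonincreasing for $y\ge0$, because $(1-s)e^s$ has derivative $-se^s$.

If the ratio is at most 1 at $x$, integrating over $(x,\infty)$ gives $Pr(M>x)\le Pr(Z>x)$. Otherwise it exceeds 1 on $[0,x]$, and integrating there and subtracting from $\frac12$ gives the same inequality. Thus $e\le Pr(Z>x)=\Phi(-x\sqrt{2n})$. ∎

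Algorithm 1 therefore achieves $Pr(CS)>\alpha$ for every $k$, $\alpha$ and $\delta$.

```
// Input: workload, configurations, intervals (1), α, δ
Find the least n with 1 ≤ n < N and (k−1)·Φ(−δ·√(2n)/W) < 1−α
if there is no such n then
    evaluate all costs and return a cheapest configuration
else
    draw n+1 bits for every configuration
    return one with the fewest ones, breaking ties at random
end if
```
Algorithm 1: Selection by counting bits

**Overhead:** Define $z$ by $\Phi(-z)=(1-\alpha)/(k-1)$. For $\delta>0$, once the intervals are known, the algorithm makes at most
$$k\cdot\min\Big\{N,\ \Big\lfloor \frac{z^2W^2}{2\delta^2}\Big\rfloor+2\Big\}$$
optimizer calls. For $\delta=0$ the pairwise bound $\Phi(0)$ equals $\frac12$, as it does in [12], so a target $\alpha\ge\frac12$ leads to full evaluation.

### 4.2 Delta Sampling

Now let all configurations share the query and the threshold in each of $n+1$ independent rounds. With $u$ and $v$ still denoting $Pr(D_t=1)$ and $Pr(D_t=-1)$, we again have $u-v=x$, so Step 1 is unchanged.

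In Step 2, keep each nonzero $D_t$ and replace each zero by one fair sign. This gives $n+1$ independent signs of mean $x$. For even $n\ge2$, their majority is a symmetric rule, and Step 3 applies with $n/2$ in place of $n$. The bound of Theorem 1 follows with $V=W^2/n$.

Similar configurations do better. Here $u+v=\sum_q|Cost(q,C_i)-Cost(q,C_b)|/W$. If this is at most $\frac12$, then $u\le(1+2x)/4$ and (3) holds. The term for $C_i$ then keeps $V=W^2/(2n)$.

## 5 Workload Stratification

We next check that these values of $V$ are competitive with those of [12]. There the workload is split into strata of sizes $N_h\ge2$, and $n_h\ge1$ queries are drawn uniformly without replacement from stratum $h$. The resulting estimator of a total is unbiased and has variance [7]
$$\sum_h\frac{N_h^2S_h^2}{n_h}\Big(1-\frac{n_h}{N_h}\Big),\qquad S_h^2=\frac{N_h}{N_h-1}\,\sigma_h^2, \tag{4}$$
where $\sigma_h^2$ is the variance of the values in stratum $h$. The conservative guarantee replaces $\sigma_h^2$ by a bound valid for all values in the intervals.

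**Proposition 2 [Comparison]:** *Suppose $\sum_h n_h\le n$ and $n_h/N_h\le f<1$ for all $h$. With any such bounds for the intervals (1), expression (4) is at least $(1-f)W^2/(4n)$.*

**Proof.** Set each value $y_q$ to one of its two endpoints by an independent fair coin. Then $E(y_q-y_{q'})^2\ge(w_q^2+w_{q'}^2)/4$ for $q\ne q'$. With sums taken over stratum $h$, whose total width we call $W_h$,
$$E\,S_h^2=\frac{\sum_{q<q'}E(y_q-y_{q'})^2}{N_h(N_h-1)}\ \ge\ \frac{\sum_q w_q^2}{4N_h}\ \ge\ \frac{W_h^2}{4N_h^2}.$$
The worst case is at least this average. Finally, $\sum_h W_h^2/n_h\ge W^2/n$ by the Cauchy–Schwarz inequality. ∎

For two independently sampled configurations, the worst-case variance of the difference is thus at least $(1-f)W^2/(2n)$. For Delta Sampling, (1) confines the differences to $[-w_q,w_q]$, and the corresponding bound is $(1-f)W^2/n$.

These are the variances of Section 4 multiplied by $1-f$. In particular, Theorem 1 with $\lceil n/(1-f)\rceil+1$ draws per configuration is at least as strong as either original bound, whatever the strata and the allocation. This comparison uses the intervals (1) as known before sampling. Tighter intervals are covered by the next section.

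## 6 Applicability of the CLT

We now turn to the estimators of [12] themselves.

### 6.1 Why They Need a Normality Assumption

Take two configurations, $\delta=\frac12$, and all intervals equal to $[0,1]$. Let $C_1$ cost 1 on one query and 0 on the rest. Let $C_2$ cost $1/(2N)$ on every query. Then only $C_2$ is correct.

A uniform sample of size $n$ misses the expensive query with probability $1-n/N$, and then $C_1$ is selected. For $n<N/2$ this exceeds $\Phi(-\delta/\sqrt V)$ for every $V>0$. On the same event all sample variances vanish, so a rule based on them stops with full confidence.

The skew test in [12] is meant to catch such outliers. It requires $n>28+25G_1^2$, where $G_1$ is Fisher's skewness. Here $G_1^2=(N-2)^2/(N-1)$, so the test rejects every $n\le N$.

### 6.2 Bounding the Variance

**Problem Statement [Bounding the Variance]:** *Given $0\le low_j\le high_j$ for $j=1,\dots,N$, approximate the maximum $\sigma^2_{max}$ of*
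$$\sigma^2(y)=\frac1N\sum_j y_j^2-\Big(\frac1N\sum_j y_j\Big)^2$$
*over the box $low_j\le y_j\le high_j$.*

Fix $\rho>0$, and let $t^\rho=\rho\lfloor t/\rho+\frac12\rfloor$ be the multiple of $\rho$ nearest to $t$. The error term and the table sizes of [12] are
$$\theta(y)=\frac2N\sum_j\Big(\rho\,y_j^\rho+\frac{\rho^2}4\Big),\qquad total_m=1+\sum_{j\le m}\frac{high_j^\rho-low_j^\rho}{\rho}.$$

**Theorem 3 [Variance]:** *For nonnegative intervals and every $\rho>0$, we can compute, in $O(\sum_m total_m)$ arithmetic operations, a number $U$ and a point $y^*$ of the box such that*
$$\sigma^2(y^*)\le\sigma^2_{max}\le U\le\sigma^2(y^*)+\theta(y^*).$$

**Proof.** Only the mean needs rounding. For $y$ in the box, let $a=\frac1N\sum_j y_j^\rho\ge0$ and
$$F(y)=\frac1N\sum_j y_j^2-a^2+\rho a.$$
The true mean is $a+\varepsilon$ with $|\varepsilon|\le\rho/2$, so
$$F(y)-\sigma^2(y)=(\rho+2\varepsilon)\,a+\varepsilon^2\ \in\ [0,\theta(y)]. \tag{5}$$
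Let $U=F(y^*)$ be the maximum of $F$ over the vertices of the box. The variance is convex in each coordinate, so it attains its maximum over the box at a vertex. The stated inequalities now follow from (5).

To compute $U$, let $T_m[s]$ be the largest $\sum_{j\le m}y_j^2$ over choices of endpoints with $\sum_{j\le m}y_j^\rho=s$, or $-\infty$ if there is no such choice. Then $T_0[0]=0$ and
$$T_m[s]=\max_{t\in\{low_m,\,high_m\}}\big(T_{m-1}[s-t^\rho]+t^2\big),\qquad U=\max_s\Big(\frac{T_N[s]+\rho s}{N}-\frac{s^2}{N^2}\Big).$$
Row $m$ needs $total_m$ entries, and tracing back the choices gives $y^*$. ∎

**Accuracy of the approximation:** The number $U$ is already conservative, and its error bound is evaluated at a point that the algorithm returns. In [12], one of the two error bounds involves the unknown true maximizer.

The estimate used there, $\hat\sigma^2_{max}=\max_y\sigma^2(y^\rho)$, also yields to one identity. Put $r=y-y^\rho$, with mean $\bar r$. Since $|r_j-\bar r|\le\rho$ and $\sigma^2(r)\le\rho^2/4$,
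$$|\sigma^2(y)-\sigma^2(y^\rho)|=\Big|\frac2N\sum_j y_j^\rho(r_j-\bar r)+\sigma^2(r)\Big|\le\theta(y).$$
Applying this at a maximizer of each of the two objectives gives the two inequalities of [12].

### 6.3 The Guarantee for the Original Estimators

Fix the strata and the sample sizes. In (4), replace each $\sigma_h^2$ by the number $U$ of Theorem 3, computed from any valid intervals. These may depend on the configuration. Intervals for cost differences are first shifted by a common constant to make them nonnegative, which leaves the variance unchanged.

Let $V_{i,j}$ be the resulting bound on the variance of the estimate of $c_i-c_j$. It is one expression (4) for Delta Sampling, and the sum of two for Independent Sampling.

**Corollary 4:** *In the normal model of [12], where each estimated difference is taken to be normal with its true mean and variance,*
$$Pr(CS)\ge1-\sum_{i\ne b}\Phi\big(-\delta/\sqrt{V_{i,b}}\big).$$
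*A term with $V_{i,b}=0$ is read as zero.*

**Proof.** For $i\in B$, the estimate of $c_i-c_b$ has positive mean $\mu_i\ge\delta$ and variance at most $V_{i,b}$. It is therefore nonpositive with probability at most $\Phi(-\delta/\sqrt{V_{i,b}})$. Apply (2). ∎

The sum in [12] is centered at the selected configuration, which is random. The union bound needs the fixed index $b$, so a procedure should report the smallest value of the bound over all possible $b$. The two readings agree when the $V_{i,j}$ are all equal, and in particular when $k=2$.

## 7 Conclusion and Outlook

With cost intervals common to all configurations, the normal tail bound for configuration selection follows from pairing opposite outcomes, simulating a majority vote, and comparing two densities. For the original estimators in the normal model, the guarantee reduces to identity (5) and one recurrence. We leave open whether an equally short argument can keep the finite population correction without assuming normality.

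## References

[1] P. M. Aronow and P. Lopatto. Minimax Unbiased Estimation for Finite Populations with Bounded Outcomes. arXiv:2605.20572, 2026.

[2] R. Bardenet and O.-A. Maillard. Concentration Inequalities for Sampling without Replacement. *Bernoulli*, 21(3), 2015.

[3] D. Blackwell. Equivalent Comparisons of Experiments. *Ann. Math. Statist.*, 24, 1953.

[4] M. Černý and M. Hladík. The Complexity of Computation and Approximation of the t-Ratio over One-Dimensional Interval Data. *Comput. Statist. Data Anal.*, 80, 2014.

[5] M. Černý, M. Rada, and O. Sokol. The NP-Hard Problem of Computing the Maximal Sample Variance over Interval Data is Solvable in Almost Linear Time with High Probability. arXiv:1905.07821, 2019.

[6] Y. Chen and Z. Ghahramani. Scalable Discrete Sampling as a Multi-Armed Bandit Problem. In *Proc. of ICML*, 2016.

[7] W. G. Cochran. *Sampling Techniques*. Wiley, 1977.

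[8] M. de Angelis. Sharp Polynomial Upper Bound on the Variance. University of Strathclyde research portal, 2024.

[9] M. L. Eaton and L. J. Gleser. Some Results on Convolutions and a Statistical Application. In *Contributions to Probability and Statistics*, Springer, 1989.

[10] S. Ferson, L. Ginzburg, et al. Computing Variance for Interval Data is NP-Hard. *ACM SIGACT News*, 33(2), 2002.

[11] M. H. Hansen and W. N. Hurwitz. On the Theory of Sampling from Finite Populations. *Ann. Math. Statist.*, 14, 1943.

[12] A. C. König and S. U. Nabar. Scalable Exploration of Physical Database Design. In *Proc. of the 22nd ICDE Conf.*, 2006.

[13] O. Maron and A. W. Moore. Hoeffding Races: Accelerating Model Selection Search for Classification and Function Approximation. In *Proc. of NIPS*, 1993.

[14] K. H. Schlag. ELEVEN – Tests Needed for a Recommendation. Working paper, European University Institute, 2006.

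[15] M. Sobel and M. J. Huyett. Selecting the Best One of Several Binomial Populations. *Bell System Technical Journal*, 36, 1957.

[16] M. Telgarsky. Central Binomial Tail Bounds. arXiv:0911.2077, 2009.

[17] A. M. Zubkov and A. A. Serov. A Complete Proof of Universal Inequalities for the Distribution Function of the Binomial Law. *Theory Probab. Appl.*, 57(3), 2013.
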